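# How Large Is the Mental Map of a Rational Learner?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian who repeatedly chooses between a safe option and a risky option with two outcomes can act optimally by reading a planar map, which assigns a decision to each count of bad and good outcomes. We ask how many bits are needed to store the first $n$ stages of this map exactly. The prior is a given beta distribution reweighted by $e^h$, with $h$ ranging over a Hölder ball of order $s$. For $0\le s<3$, any fixed discount factor, any fixed positive radius and almost all payoffs, the answer is $n^{(3-s)/(5+s)+o(1)}$. The exponent is thus $3/5$ for bounded perturbations and $1/3$ for Lipschitz ones. When the break-even probability is a rational number and the radius is large enough, the answer is of order $n$ for every $s\geq 0$.

## 1 Introduction

A forager keeps returning to a patch until it has disappointed her too often. A commuter gives up a shortcut after one traffic jam too many. Both seem to follow a simple rule: count the bad and good outcomes, and quit when the tally is poor enough. If such behavior is to be explained by optimality, one should know how much information the words "poor enough" contain.

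De Lara [6] studies a decision maker (DM) who maximizes expected discounted payoff when the probability of the bad outcome is unknown. He shows that she never quits after a good outcome and never resumes after quitting. He also shows that she overestimates the probability of the bad outcome whenever she quits an objectively favorable activity. He then asks whether a brain could hold the optimal strategy [6, §4.1]. For a beta prior, he considers two possibilities.

- *An exact map.* The DM stores a "mental planar map" with one label for each pair of counts, that is, about $n^2$ labels for $n$ stages.
- *A simple substitute.* The DM gives up optimality and takes the risk when its immediate expected payoff is the higher one.

The map is a staircase, so $n+1$ bits are enough. Can it be compressed further, if the prior is only known to be close to a beta distribution?

In this paper, we count the maps that are optimal for some prior in a Hölder neighborhood of order $s$ of a beta distribution. For $0\le s<3$ and almost all payoffs, the logarithm of this number is $n^{(3-s)/(5+s)+o(1)}$, however small the fixed neighborhood. For the lower bound, we exhibit that many states at which the decisions can be prescribed independently of one another. The exponent does not depend on the discount factor.

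The model is the classical one-armed bandit [1, 2, 10]. For conjugate priors and in diffusion limits, its stopping boundary and Gittins index have been approximated in [4, 5, 12]. For general priors, Ekström and Vaicenavicius [8] and Ekström and Wang [9] study level curves of the posterior in sequential testing, and we use curves of the same kind. These works locate a boundary or describe its shape. Our question depends on which side of the boundary each integer point falls. We know of no earlier lower bound on the number of optimal maps, and of no sublinear upper bound on its logarithm. Our upper bound uses the determinant method of Bombieri and Pila [3].

Sect. 2 recalls the model and defines the size of the map. Sect. 3 states the results, and Sect. 4 discusses their meaning and their limits. The proofs are in Appendix A.

## 2 A mathematical model of the planar map

We recall the decision problem in §2.1, where nothing is new. We define the quantity to be estimated in §2.2.

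### 2.1 A discounted choice between prudence and risk

**Payoffs.** At each stage, the DM either *avoids* or *experiments*. If she avoids, she receives $\mathcal U_\alpha$ and observes nothing. If she experiments, she observes a bad or a good outcome and receives $\mathcal U^{\mathtt B}$ or $\mathcal U^{\mathtt G}$, where $\mathcal U^{\mathtt B}<\mathcal U_\alpha<\mathcal U^{\mathtt G}$. Given $p$, the outcomes are independent and bad with probability $p$. The DM has a prior $\pi$ on $p$ and a discount factor $\rho\in[0,1)$. The *critical probability* is
$$p_c=\frac{\mathcal U^{\mathtt G}-\mathcal U_\alpha}{\mathcal U^{\mathtt G}-\mathcal U^{\mathtt B}}\in(0,1).$$
In units of $\mathcal U^{\mathtt G}-\mathcal U^{\mathtt B}$, one experiment yields on average $p_c-p$ more than avoiding.

**States.** The state $(t,a)$ records $a$ bad outcomes in $t$ experiments. The posterior is proportional to $\ell_{t,a}\pi$, where
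$$\ell_{t,a}(p)=\Big(\frac p{p_c}\Big)^a\Big(\frac{1-p}{1-p_c}\Big)^{t-a}.$$
We also use this expression for real $0\le a\le t$.

**Stopping rules.** Let $S_i$ be the number of bad outcomes in the next $i$ experiments. A *rule* is a stopping time $\tau\in\{1,2,\dots,\infty\}$ of these future outcomes. We set
$$N_\tau(p)=\sum_{i\ge0}\rho^i\,\mathbb P_p(\tau>i),\qquad F_\tau(t,a)=\int(p_c-p)N_\tau\,\ell_{t,a}\,d\pi,\qquad A=\sup_\tau F_\tau .$$
Up to a positive factor, $F_\tau(t,a)$ is the expected gain over permanent avoidance from experimenting $\tau$ more times. In this notation, Propositions 1 and 2 of [6] read as follows; see also [2].

**Proposition 1.** *For any prior, it is optimal to experiment when $A(t,a)>0$ and to avoid otherwise. The supremum defining $A(t,a)$ is attained by*
$$\tau^*=\inf\{i\ge1: A(t+i,a+S_i)\le0\}.$$

For real $(t,a)$, one applies this result to the prior proportional to $\ell_{t,a}\pi$.

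### 2.2 The size of the map

The *map of depth $n$* is the set of integer states $0\le a\le t\le n$ with $A(t,a)>0$.

We fix beta parameters $\nu^{\mathtt B},\nu^{\mathtt G}>0$. For a function $h$ on $[0,1]$, let
$$\pi_h(dp)=e^{h(p)}\,p^{\nu^{\mathtt B}-1}(1-p)^{\nu^{\mathtt G}-1}\,dp .$$
We omit the normalizing constant, which does not affect the map.

Let $\|h\|_0=\sup|h|$ for measurable $h$. For $s>0$, let $k=\lceil s\rceil-1$, and let $\|h\|_s$ be $\max_{j\le k}\sup|h^{(j)}|$ plus the Hölder constant of order $s-k$ of $h^{(k)}$. We define
$$B_n(s,L)=\log_2\#\big\{\text{maps of depth }n\text{ of the priors }\pi_h\text{ with }\|h\|_s\le L\big\}.$$
Up to rounding, this is the least number of bits in a storage format that can represent all these maps.

## 3 Conditions for a large or a small map

We state the main theorem in §3.1. Its two halves are given in §3.2 and §3.3.

### 3.1 The role of payoffs and of smoothness

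A real number $c$ is of *Roth type* if
$$\inf_{q\ge1}\,q^{1+\delta}\operatorname{dist}(qc,\mathbb Z)>0\qquad\text{for every }\delta>0,$$
where $q$ ranges over the integers. Almost every number is of Roth type, and so is every algebraic irrational [11]. In particular, $p_c$ is of Roth type for almost all payoffs.

**Theorem 2 (Planar Map Theorem).** *Fix $\rho\in[0,1)$, the payoffs and the beta parameters.*

*(a) Suppose that $p_c$ is of Roth type, $0\le s<3$ and $L>0$. Then, as $n\to\infty$,*
$$B_n(s,L)=n^{\gamma+o(1)},\qquad \gamma=\frac{3-s}{5+s}.$$

*(b) Suppose that $p_c$ is rational and $s\ge0$. There is $L_0$ such that $B_n(s,L)\asymp n$ for every fixed $L\ge L_0$.*

Table 1 lists some cases. Its fourth row follows from (a) by inclusion of Hölder balls.

| Critical probability | Perturbation $h$ | Number of bits |
|---|---|---|
| Roth type | bounded ($s=0$) | $n^{3/5+o(1)}$ |
| Roth type | Lipschitz ($s=1$) | $n^{1/3+o(1)}$ |
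| Roth type | Lipschitz derivative ($s=2$) | $n^{1/7+o(1)}$ |
| Roth type | $s\ge3$ | at most $n^{o(1)}$ |
| rational | any $s$, with $L\ge L_0$ | of order $n$ |

*Table 1: Size of the exact map of depth $n$.*

### 3.2 Decisions that can be prescribed independently

We call a set of states *free* if each of its subsets is its intersection with the map of some prior $\pi_h$ with $\|h\|_s\le L$.

**Proposition 3.** *In case (a) of Theorem 2, there is a free set of at least $n^{\gamma-o(1)}$ states with $t\le n$. In case (b), for $L\ge L_0$ and $n$ large, there is one of at least $n/C$ states, where $C$ does not depend on $n$.*

The proof is in §A.3. The free states lie on a line whose rational slope is close to $p_c$. A small and rapid oscillation of the prior holds the boundary against this line, and much smaller oscillations select the decisions.

### 3.3 A matching limit on the number of maps

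**Proposition 4.** *In case (a) of Theorem 2, $B_n(s,L)\le n^{\gamma+o(1)}$.*

The proof is in §A.5. The exponent can be explained informally. A line of slope $r/q$ carries about $n/q$ states, and its slope differs from $p_c$ by roughly $q^{-2}$ at best. The slope of the boundary is within $O(t^{-(1+s)/2})$ of $p_c$, so the two must separate by the stage $t_*\approx q^{4/(1+s)}$.

Along the line, the gain of a fixed rule is a Laplace transform in $t$. Since it is not too small at $t_*$, it has at most about $t_*/n$ zeros in $[n,2n]$. The line therefore carries about
$$\min\big(n/q,\ q^{4/(1+s)}/n\big)$$
bits, and the maximum over $q$ is $n^\gamma$.

## 4 Discussion

We return to the question of implementation in §4.1, examine the scope of the theorem in §4.2, and conclude in §4.3.

### 4.1 Consequences for implementation

**Is foresight the source of the burden?** Theorem 2 includes $\rho=0$, which gives the substitute rule of [6]. Over our classes of priors, that rule has the same exponent as the optimal one. Its simple expression in [6] comes from the exact beta form of the prior.

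**Are the differences between maps observable?** Suppose that the DM experiments at stage $0$. Adding a good outcome or removing a bad one keeps a state in the map [2, 6]. Hence every state of the map is reached when the good outcomes come first. Two different maps that both begin by experimenting therefore give different behavior on some sequence of outcomes.

### 4.2 Scope of the results

The theorem concerns exact optimality. The free decisions are very nearly ties, and little payoff depends on them. In case (a), Step 1 of §A.5 shows that $O(n^\delta)$ bits locate the boundary within $O(t^{-\kappa})$ at all large stages $t\le n$, for any fixed $\delta,\kappa>0$.

The lower bound applies to a format that serves a whole class of priors. A particular prior may well have a map with a short description. Finally, $\rho$ is fixed as $n$ grows, and we do not treat irrational values of $p_c$ that are not of Roth type.

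### 4.3 Conclusion

For almost all payoffs and priors within a bounded factor of a beta distribution, the $n^2$ labels counted in [6] can be reduced to $n^{3/5+o(1)}$ bits, and no further. Smoothness of the prior lowers this exponent. When the critical probability is rational, sufficiently large balls of any smoothness still require a number of bits proportional to $n$.

## Appendix A. Technical results and proofs

We write $c=p_c$, and we take $n$ and $t$ large. Constants may depend on $c,\rho,\nu^{\mathtt B},\nu^{\mathtt G},s,L$ and on parameters declared fixed. They do not depend on $h,\tau,n$ or $t$. We set
$$\mathrm{KL}(m,p)=m\log\frac mp+(1-m)\log\frac{1-m}{1-p},\qquad \theta(p)=\log\frac{p(1-c)}{c(1-p)} .$$
With $x=a-ct$, we have $\ell_{t,a}=\exp\big(x\theta-t\,\mathrm{KL}(c,\cdot)\big)$.

Every rule satisfies $1\le N_\tau\le1/(1-\rho)$. The event $\{\tau>i\}$ depends on $i$ trials, so the $k$-th derivative in $p$ of its probability is at most $(2i)^k$ in absolute value. Thus each derivative of $N_\tau$ is bounded on $[0,1]$, uniformly in $\tau$.

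### A.1 The boundary of the map

Since $\theta$ has the sign of $p-c$, the function $F_\tau(t,\cdot)$ is strictly decreasing.

**Lemma 5.** *Let $0\le s<3$ and $\|h\|_s\le L$. The function $F_\tau(t,\cdot)$ has a unique zero $y_\tau(t)$, and the following hold.*

*(i) For each fixed $k\ge0$, the $k$-th derivative of $y_\tau(t)-ct$ is $O(t^{1/2-k})$.*

*(ii) For fixed $R$ and $|a-ct|\le R\sqrt t$,*
$$|F_\tau(t,a)|\asymp t^{-3/2}|a-y_\tau(t)|,\qquad \int\ell_{t,a}\,d\pi_h=O(1).$$

*(iii) $y_\tau'(t)-c=O(t^{-(1+s)/2})$.*

*Proof.* We use the variable $u=\operatorname{sign}(p-c)\sqrt{2\,\mathrm{KL}(c,p)}$, a smooth increasing bijection from $(0,1)$ to $\mathbb R$ with smooth inverse. As $u\,du=(p-c)\,dp/(p(1-p))$,
$$F_\tau=-\int_{\mathbb R}uH(u)\,e^{x\theta-tu^2/2}\,du,\qquad H=N_\tau\, e^h\,p^{\nu^{\mathtt B}}(1-p)^{\nu^{\mathtt G}}. \tag{1}$$
The function $H$ is positive and bounded on $\mathbb R$. On $[-1,1]$, it is bounded below and has bounded $s$-norm. Moreover, $\theta/u\asymp1$ on $[-1,1]$, and $|\theta|\le C(|u|+u^2)$ everywhere.

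For $|x|\le R\sqrt t$, it follows that $|x\theta|\le tu^2/4+O(1)$. Hence $\ell_{t,a}=O(1)$ and, in the variables $(t,x)$,
$$\partial_t^j\partial_x^kF_\tau=O(t^{-1-j-k/2}),\qquad -\partial_xF_\tau\asymp t^{-3/2}. \tag{2}$$
For the lower bound, the integrand of $-\partial_xF_\tau$ is nonnegative, and we keep only $t^{-1/2}\le u\le2t^{-1/2}$.

At $x=R\sqrt t$, that same interval contributes at least $e^{R/C}/(Ct)$ to the integral in (1). The half-line $u<0$ contributes at most $C/t$ in absolute value. Here $C$ does not depend on $R$. So, for a large fixed $R$, we have $F_\tau<0$ at $x=R\sqrt t$, and likewise $F_\tau>0$ at $x=-R\sqrt t$. This gives the zero, and (ii) follows from (2).

For $t\asymp n$, consider $nF_\tau$ as a function of $(t/n,x/\sqrt n)$. By (2), its derivatives are bounded and its derivative in the second variable is bounded away from zero. Repeated implicit differentiation gives (i).

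For (iii), let $s'=\min(s,1)$. At $x=0$, we may replace $H$ by $H-H(0)$ in (1), which gives $F_\tau(t,ct)=O(t^{-1-s'/2})$. By (ii), the zero satisfies $x=O(t^{(1-s')/2})$. At this zero, with $G=He^{x\theta}$,
$$\frac{2t}3\,\partial_tF_\tau=F_\tau+\frac{2t}3\,\partial_tF_\tau=-\int u\Big(1-\frac{tu^2}3\Big)e^{-tu^2/2}\,G(u)\,du. \tag{3}$$
The last integral vanishes when $G$ is replaced by $1$, $u$ or $u^2$.

If $s\le1$, we subtract $G(0)$ and use $|G(u)-G(0)|\le C(|u|^s+|x\theta|e^{|x\theta|})$. If $s>1$, then $x$ is bounded, and we subtract the Taylor polynomial of $G$ of degree $\lceil s\rceil-1\le2$. The remainder is $O(|u|^s)$ on $[-1,1]$, and the region $|u|>1$ contributes an exponentially small amount. In both cases, (3) is $O(t^{-1-s/2})$. Now (iii) follows from (2) and $y_\tau'-c=-\partial_tF_\tau/\partial_xF_\tau$. ∎

We define the *boundary* $y=\sup_\tau y_\tau$. Then $A(t,a)>0$ if and only if $a<y(t)$, and $A(t,y(t))=0$ by (ii). Since the bounds are uniform in $\tau$, we have, for $t'\ge t$,
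$$y(t)-ct=O(\sqrt t),\qquad |y(t')-y(t)-c(t'-t)|\le C(t'-t)\,t^{-(1+s)/2}. \tag{4}$$

### A.2 Straight stopping rules

For $0<m<1$, let $\tau_m=\inf\{i\ge1:S_i\ge mi\}$. The next lemma is the classical solution of the problem with a two-point prior [2, 10].

**Lemma 6.** *If $p<m<p'$ and $\mathrm{KL}(m,p)=\mathrm{KL}(m,p')$, then $\tau_m$ maximizes $N_\tau(p)/N_\tau(p')$.*

*Proof.* Let $\mu$ be the supremum of the ratio. For $w>0$, maximizing $wN_\tau(p)-\mu N_\tau(p')$ is the problem of §2.1 with critical probability $m$ and a prior on $\{p,p'\}$. Its value is zero at $w=1$, and is positive exactly when $w>1$. After $i$ trials, $w$ is multiplied by the likelihood ratio $\exp\big((mi-S_i)(\theta(p')-\theta(p))\big)$. By Proposition 1, $\tau_m$ is optimal from $w=1$, and so it attains $\mu$. ∎

A *lattice line* is a line $\Lambda(t)=a_0+mt$, with $m=r/q\in(0,1)$ in lowest terms and $qa_0\in\mathbb Z$. It contains one integer point every $q$ stages. All other integer points are at vertical distance at least $1/q$ from it. We set
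$$\Phi_\tau(t)=\frac{F_\tau(t,\Lambda(t))}{\ell_{t,\Lambda(t)}(m)}=\int(c-p)N_\tau(p)\,e^{a_0(\theta(p)-\theta(m))}\,e^{-t\,\mathrm{KL}(m,p)}\,\pi_h(dp),\qquad \Phi=\Phi_{\tau_m}. \tag{5}$$

We say that the line is *central at $t$* if $m-c=O(t^{-1/2})$ and $\Lambda(t)-ct=O(\sqrt t)$. In that case $\ell_{t,\Lambda(t)}(m)\asymp1$. By Lemma 5(ii), the integrand in (5) then has bounded $L^1$ norm, and
$$|\Phi_\tau(t)|\asymp t^{-3/2}|y_\tau(t)-\Lambda(t)|,\qquad \operatorname{sign}\Phi_\tau(t)=\operatorname{sign}\big(y_\tau(t)-\Lambda(t)\big). \tag{6}$$

**Lemma 7.** *Suppose that a lattice line is central and satisfies $|y-\Lambda|<1/q$ throughout $[t_1,t_2]$. Let $(t,\Lambda(t))$ be an integer point with $t\in[t_1,t_2]$. The DM experiments there if $\Phi(t)>0$. She avoids there if*
$$\Phi(t)+\sum_{i\ge1,\ t+iq\le t_2}\rho^{iq}\,\Phi(t+iq)^++C\rho^{\,t_2-t}\le0. \tag{7}$$

*Proof.* The first claim follows from $A\ge F_{\tau_m}$.

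Up to stage $t_2$, the optimal rule $\tau^*$ from $(t,\Lambda(t))$ continues at integer points below the line and stops at those above it. Until then, it agrees with the following rule $\tau'$: run $\tau_m$, and start it afresh whenever it ends on the line, no later than $t_2$, at a state where the DM experiments. Hence $|\Phi_{\tau^*}(t)-\Phi_{\tau'}(t)|\le C\rho^{t_2-t}$.

A restart can only occur after $iq$ trials, of which $ir$ were bad. If this event has probability $w_i\in[0,1]$ under $\mathbb P_m$, it has probability $w_ie^{-iq\,\mathrm{KL}(m,p)}$ under $\mathbb P_p$. Therefore
$$\Phi_{\tau'}(t)=\Phi(t)+\sum_{i\ge1,\ t+iq\le t_2}w_i\,\rho^{iq}\,\Phi(t+iq).$$
Thus (7) implies $\Phi_{\tau^*}(t)\le0$. ∎

**Lemma 8.** *If $c$ is of Roth type, then $y(t)-y_{\tau_c}(t)=O(t^{-\kappa})$ for every fixed $\kappa$.*

*Proof.* From the real state $(t,y(t))$, the rule $\tau^*$ stops at the first $i\ge1$ with $S_i\ge y(t+i)-y(t)$. For $1\le i\le t^{1/5}$, this threshold is within $O(t^{-3/10})$ of $ci$ by (4), whereas $\operatorname{dist}(ci,\mathbb Z)\ge t^{-1/4}$. So $\tau^*$ and $\tau_c$ agree during these steps. Since $F_{\tau^*}(t,y(t))=0$, we obtain $F_{\tau_c}(t,y(t))=O(\rho^{t^{1/5}})$. We conclude by Lemma 5(ii). ∎

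### A.3 Proof of Proposition 3

We construct a free set with stages in $[n,3n/2]$. The proposition follows on replacing $n$ by $\lfloor 2n/3\rfloor$.

**Step 1: the line.** In case (a), let $m=r/q$ be the first continued fraction convergent of $c$ with $q\ge n^{1-\gamma}\log n$, and put $Q=q$. For a number of Roth type, consecutive denominators satisfy $q'\le q^{1+o(1)}$. Thus $q=n^{1-\gamma+o(1)}$ and $|m-c|\le q^{-2}\le n^{-4/5}$. In case (b), let $m=c=r/q$, and let $Q$ be a large fixed multiple of $q$.

In this subsection, $u=\operatorname{sign}(p-m)\sqrt{2\,\mathrm{KL}(m,p)}$, and $u_c=O(|m-c|)$ is the value of $u$ at $p=c$. For bounded $a_0$, define $g$ by
$$(c-p)N_{\tau_m}(p)\,e^{a_0(\theta(p)-\theta(m))}\,\pi_0(dp)=(u_c-u)\,g(u)\,du,$$
where $\pi_0$ is the prior with $h=0$. The function $g$ is smooth and positive. On $[-1,1]$, each derivative of $g$ and of $1/g$ is bounded uniformly in $n$.

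The quantity $(\log g)'(0)$ is an affine function of $a_0$, with bounded coefficients and with slope bounded away from zero. In case (a), we can therefore choose a bounded $a_0\in q^{-1}\mathbb Z$ with $g'(0)=O(1/q)$. In case (b), we take $a_0=0$. The line $\Lambda(t)=a_0+mt$ is central on $[n,2n]$.

Choose integer points $(t_j,\Lambda(t_j))$ with $t_j\in[n,3n/2]$, spaced $Q$ stages apart. We can take at least $n/(2Q)-1$ of them. Prescribe an arbitrary sign at each. All estimates below are uniform in these signs.

**Step 2: encoding the signs.** Let $\varphi:[n,2n]\to[-1,1]$ be $(2/Q)$-Lipschitz, with $\varphi(t_j)=\pm1$ as prescribed. As a function of
$$v=e^{-n/(2t)}\in[e^{-1/2},e^{-1/4}],$$
it has Lipschitz constant $O(n/Q)$.

We use two standard facts on a fixed interval [7]. First, a function with Lipschitz constant $K$ is within $O(K/D)$ of a polynomial of degree at most $D$ (Jackson's theorem). Second, the coefficients of such a polynomial are at most $e^{O(D)}$ times its supremum. They give an integer $D\asymp n/Q$ and a polynomial $\Pi(v)=\sum_{k\le D}b_kv^k$ with
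$$|\Pi(v)-\varphi(t)|\le\tfrac18,\qquad \sum_k|b_k|\le e^{(C_1-1)D}.$$
The constants here, including $C_1>1$, are absolute. We set
$$\sigma=e^{-C_1D},\qquad M=8C_1D,\qquad \omega=\sqrt{Mn},\qquad W(u)=\sigma\sum_{k\le D}b_k\cos(\sqrt{kn}\,u).$$
In both cases, $D$ exceeds a positive power of $n$. So $W$ and each of its derivatives are uniformly smaller than any power of $1/n$.

We have $\omega\asymp n/\sqrt Q$. In case (a), the choice of $q$ gives $n^{1+s}=o(q^{(5+s)/2})$, because $1-\gamma=2(1+s)/(5+s)$. In case (b), $u_c=0$. Hence, in both cases,
$$|u_c|\,\omega^{1+s}\to0. \tag{8}$$

**Step 3: the prior.** Let $g_e$ and $g_o$ be the even and odd parts of $g$. Put
$$f(u)=u\,g_e(u)-W(u)-\lambda\cos(\omega u),$$
with $\lambda$ chosen so that $f(u_c)=0$. By (8), $\cos(\omega u_c)\to1$. Thus $\lambda=O(|u_c|+e^{-D})$ and $|\lambda|\omega^{1+s}\to0$.

Fix $u_0\in(0,1/2]$. Let $\chi(u)=\chi_1(u/u_0)$, where $\chi_1$ is a fixed smooth even function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. We define
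$$\tilde g=(1-\chi)\,g+\chi\,\frac{f}{u-u_c},\qquad h=\log(\tilde g/g).$$

To bound $h$, write
$$\frac{f(u)}{u-u_c}=\int_0^1f'\big(u_c+w(u-u_c)\big)\,dw.$$
In the $s$-norm on $[-1,1]$, the three terms of $f$ contribute respectively $g_e+O(|u_c|)$, $o(1)$ and $O(|\lambda|\omega^{1+s})$. For the last term, its $j$-th derivative is $O(|\lambda|\omega^{1+j})$, and we interpolate between consecutive integers $j$. Hence, in this norm,
$$\tilde g=g-\chi g_o+o(1).$$
The function $g-\chi g_o=(1-\chi)g+\chi g_e$ is bounded below on $[-1,1]$. So $h$ is well defined and smooth, and it vanishes for $|u|\ge1$.

In case (b), we take $u_0=1/2$ and obtain $\|h\|_s\le L_0$ for a constant $L_0$.

In case (a), the $j$-th derivative of $g_o(u)-g'(0)u$ is $O(|u|^{3-j})$ for $j\le3$, and $g'(0)\to0$. Therefore $\|\chi g_o\|_s\le Cu_0^{3-s}+o(1)$, with $C$ independent of $u_0$. As $s<3$, a small enough fixed $u_0$ gives $\|h\|_s\le L$ for large $n$.

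For the prior $\pi_h$, let $R_\tau=N_\tau/N_{\tau_m}$, viewed as a function of $u$. For $t\in[n,2n]$, formula (5) becomes
$$\Phi_\tau(t)=\int\chi\,\big[-u\,g_e+W+\lambda\cos(\omega u)\big]\,R_\tau\,e^{-tu^2/2}\,du+O(e^{-nu_0^2/4}). \tag{9}$$
The error comes from $|u|\ge u_0$, where we use $|\theta|\le C(1+u^2)$ and the boundedness of $a_0$.

**Step 4: the boundary follows the line.** Lemma 6 gives $R_\tau(u)\ge R_\tau(-u)$ for $u>0$. So the term $-ug_e$ contributes a nonpositive amount to (9), and it contributes zero when $\tau=\tau_m$.

The term $W$ contributes $O(e^{-D})$. For the cosine term, the $k$-th derivative of $\chi R_\tau e^{-tu^2/2}$ has $L^1$ norm $O(n^{k/2})$. After $k$ integrations by parts, this term is $O(M^{-k/2})$, for any fixed $k$.

Hence $\Phi_\tau(t)\le n^{-4}$ for every $\tau$, and $|\Phi(t)|\le n^{-4}$. By (6), $|y-\Lambda|=O(n^{-5/2})<1/q$ on $[n,2n]$. Lemma 7 therefore applies on this interval.

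**Step 5: reading the signs.** For real $k\ge0$,
$$\int_{\mathbb R}\cos(\sqrt{kn}\,u)\,e^{-tu^2/2}\,du=\sqrt{2\pi/t}\;v^k.$$
Taking $\tau=\tau_m$ in (9), we obtain
$$\Phi(t)=\sqrt{2\pi/t}\,\big(\sigma\Pi(v)+\lambda v^M\big)+O(e^{-nu_0^2/4}).$$
Here $v^M\le\sigma^2$. Since $\sigma=e^{-O(n/Q)}$, both $e^{-nu_0^2/4}$ and $\rho^{n/2}$ are $o(\sigma/\sqrt n)$ once $Q$ is large enough. Consequently,
$$\Big|\frac{\Phi(t)}{\sigma\sqrt{2\pi/t}}-\varphi(t)\Big|\le\frac14\qquad\text{on }[n,2n].$$

If $\varphi(t_j)=1$, then $\Phi(t_j)>0$ and the DM experiments. If $\varphi(t_j)=-1$, then $\Phi<0$ on $[t_j,t_j+Q/4]$. The left side of (7) is then at most
$$\sigma\sqrt{2\pi/t_j}\,\Big(-\frac34+\frac{2\rho^{Q/4}}{1-\rho}+o(1)\Big).$$
This is negative for large $Q$, so the DM avoids. The chosen states form a free set. ∎

### A.4 A lemma on bounded analytic functions

To apply Lemma 7 to an arbitrary prior in the class, we need to know that $|\Phi|$ rarely grows fast.

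**Lemma 9.** *Fix $C_0$ and $\eta\in(0,1)$. Let $\Phi$ be holomorphic and bounded by $C_0$ on $\{\operatorname{Re}\zeta>n/2\}$. Suppose that $|\Phi(t_*)|\ge n^{-C_0}$ for some real $t_*\ge4n$, and that $K=(t_*/n)\log n$ is at most $n/\log n$.*

*Then, for large $n$, $\Phi$ has $O(K)$ zeros in $[n,2n]$. Moreover, all but $O(K\log n)$ integers $t\in[n,2n]$ satisfy*
$$|\Phi(t)|\ge e^{-CK\log n},\qquad |\Phi(t')|\le e^{\eta(t'-t)}|\Phi(t)|\quad\text{for all }t'\in[t,2n]. \tag{10}$$

*Proof.* We may assume $|\Phi|\le1$. For $\xi$ in the half-plane, let
$$b_\xi(\zeta)=\frac{\zeta-\xi}{\zeta+\bar\xi-n}$$
be its Blaschke factor. The map $b_n(\zeta)=1-n/\zeta$ sends the half-plane onto the unit disc, and $[n,2n]$ onto $[0,1/2]$.

Let $\Omega=\{|b_n|<3/4\}$. Every $\xi\in\Omega$ has $\operatorname{Re}\xi\ge4n/7$ and $|\xi|\le4n$, so
$$1-|b_\xi(t_*)|^2=\frac{(2t_*-n)(2\operatorname{Re}\xi-n)}{|t_*+\bar\xi-n|^2}\ge\frac n{Ct_*}.$$
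Let $\xi_1,\dots,\xi_k$ be the zeros of $\Phi$ in $\Omega$, with multiplicity, and let $\Psi=\Phi/\prod_jb_{\xi_j}$. The maximum principle gives $|\Psi|\le1$. Thus $|\Phi(t_*)|\le e^{-kn/(Ct_*)}$, and $k=O(K)$.

Let $e^{-Y}$ be the maximum of $|\Psi|$ on $\{|b_n|\le1/2\}$. By the three circles theorem,
$$\log|\Phi(t_*)|\le\log|\Psi(t_*)|\le Y\,\frac{\log(1-n/t_*)}{\log2}.$$
Hence $Y=O(K)$. The function $-\log|\Psi|$ is nonnegative and harmonic on $\Omega$. By Harnack's inequality and its gradient form, it is $O(K)$ on $[n,2n]$, and its derivative there is $O(K/n)=o(1)$.

Let $T(t)=\sum_j\min(1,|t-\xi_j|^{-1})$. Its sum over the integers of $[n,2n]$ is $O(K\log n)$. So $T(t)<\eta/2$ for all but $O(K\log n)$ of them. For such a $t$, every $\xi_j$ is at distance more than $1$ from $t$, and
$$|b_{\xi_j}(t)|\ge\frac1{5n},\qquad \Big|\frac{b_{\xi_j}(t')}{b_{\xi_j}(t)}\Big|\le1+\frac{t'-t}{|t-\xi_j|}\quad (t'\ge t).$$
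Multiplying these bounds over $j$, and using the bounds on $\Psi$, gives (10). ∎

### A.5 Proof of Proposition 4

Fix a small $\delta>0$. We show that the maps have at most $\exp(n^{\gamma+6\delta})$ different restrictions to the stages $t\in[n,2n]$. Multiplying over dyadic blocks and letting $\delta\to0$ then proves the proposition.

Choose an integer $d\geq2$ such that $E=(d+1)(d+2)/2$ satisfies $\delta(E-1)/2>d$. Fix any $\kappa\ge dE+1$.

**Step 1: locating the boundary.** Divide $[n,2n]$ into $\lceil n^\delta\rceil$ intervals $I$ of length at most $n^{1-\delta}$. By Lemma 5(i), on each $I$ the function $y_{\tau_c}$ is within $O(n^{1/2-\delta k})$ of a Taylor polynomial of degree less than $k$. In the variable $(t-\min I)/n$, its coefficients are $O(n)$.

Take a large fixed $k$, round the coefficients to multiples of $n^{-\kappa-1}$, and use Lemma 8. We obtain a list of $n^{O(1)}$ polynomials such that every prior in the class satisfies
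$$|y-P|\le n^{-\kappa}\quad\text{on }I \tag{11}$$
for some $P$ in the list.

Fix $I$ and a polynomial $P$ for which some prior satisfies (11). All such priors give the same decisions on $I$, except possibly on the set
$$Z=\{(t,a)\in\mathbb Z^2:\ t\in I,\ |a-P(t)|\le n^{-\kappa}\}.$$
It suffices to show that they give at most $\exp(n^{\gamma+4\delta})$ patterns on $Z$.

**Step 2: $Z$ lies on a curve of degree at most $d$.** This is the determinant argument of [3]. Fix one prior satisfying (11), and let $Y(T)=y_{\tau_c}(nT)/n$. Each derivative of $Y$ is bounded on $[1,2]$.

For any $E$ points $(t_j,a_j)$ of $Z$, consider the integer $\Delta=\det(t_j^{\,i}a_j^{\,l})$, whose columns are indexed by the pairs with $i+l\le d$. With $T_j=t_j/n$, we have $a_j/n=Y(T_j)+O(n^{-\kappa})$. Taking divided differences of the rows gives
$$\det\big(T_j^{\,i}\,Y(T_j)^l\big)=O\Big(\prod_{j<j'}|T_j-T_{j'}|\Big).$$
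Hence
$$|\Delta|\le Cn^{dE}\big(n^{-\delta E(E-1)/2}+n^{-\kappa}\big)<1.$$
All these determinants vanish. So a nonzero real polynomial of degree at most $d$ vanishes on $Z$. It has at most $d$ irreducible real factors.

**Step 3: the nonlinear factors.** Bombieri and Pila [3] prove that an absolutely irreducible plane curve of degree $d'\ge2$ has at most $C(d',\delta)R^{1/d'+\delta}$ integer points in a square of side $R\ge1$. The constant does not depend on the coefficients. A factor that is irreducible over $\mathbb R$ but not over $\mathbb C$ has at most $d^2$ real zeros, by Bézout's theorem.

By (4) and (11), $x=a-ct$ varies by $O(n^{(1-s)/2})$ on $Z$. Take consecutive convergents $r_1/q_1$ and $r_2/q_2$ of $c$ with
$$q_1\le n^{(1+s)/4}<q_2\le n^{(1+s)/4+\delta}.$$
They satisfy $|q_ic-r_i|\le1/q_2$. The two forms
$$q_ia-r_it=q_ix+(q_ic-r_i)t\qquad(i=1,2)$$
define an automorphism of $\mathbb Z^2$. It sends $Z$ into a square of side $O(n^{(3-s)/4+\delta})$.

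The nonlinear factors therefore contain $O(n^{(3-s)/8+2\delta})$ points of $Z$. Since $(3-s)/8\le\gamma$, we can allow all patterns on these points.

**Step 4: the linear factors.** Consider a line containing at least two points of $Z$. By (4) and (11), it is a lattice line $\Lambda$ of slope $m=r/q$, with
$$q\le n,\qquad \varepsilon=|m-c|=O(n^{-(1+s)/2}).$$
As $c$ is irrational, $q$ tends to infinity with $n$, uniformly over such lines.

If $q\ge n^{1-\gamma}$, the line contains at most $n^\gamma+1$ points of $Z$, and we allow all patterns on them.

Suppose now that $q<n^{1-\gamma}$. As $c$ is of Roth type, $\varepsilon\ge n^{-2(1-\gamma)-\delta}$. Let $t_*=C_*\varepsilon^{-2/(1+s)}$, with $C_*$ a large constant. Since $4(1-\gamma)/(1+s)=1+\gamma$,
$$4n\le t_*=O(n^{1+\gamma+2\delta}),\qquad \varepsilon^2t_*=O(1).$$
In particular, the line is central throughout $[n/2,t_*+1]$.

Take any prior satisfying (11). By (5) and centrality at $n/2$, its function $\Phi$ extends to a holomorphic function on $\{\operatorname{Re}\zeta>n/2\}$, bounded by a constant.

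By Lemma 5(iii) and the choice of $C_*$, we have $|y'_{\tau_m}-c|\le\varepsilon/2$ on $[t_*,t_*+1]$. So $|\Lambda-y_{\tau_m}|\ge\varepsilon/4$ at one end of this interval. By (6), $|\Phi|\ge n^{-C}$ there. Lemma 9 thus applies with $K\le n^{\gamma+3\delta}$. We choose $\eta$ so that $\rho e^\eta<1$.

The set $\{t\in I:|\Lambda(t)-P(t)|\le n^{-\kappa}\}$ is a union of at most $2k$ closed intervals. Let $[t_1,t_2]$ be one of them. On it, $|y-\Lambda|\le2n^{-\kappa}<1/q$, so Lemma 7 applies.

At a stage $t$ satisfying (10), the sum in (7) is at most
$$|\Phi(t)|\sum_{i\ge1}(\rho e^\eta)^{iq}\le\tfrac12|\Phi(t)|.$$
The last term of (7) is also at most $\frac12|\Phi(t)|$, unless $t_2-t=O(K\log n)$. Hence, at all but $O(K\log n)$ integer points of this segment, the DM experiments if and only if $\Phi(t)>0$.

Since $\Phi$ has $O(K)$ zeros in $[n,2n]$, the decision changes $O(K\log n)$ times along the segment. There are at most $\exp(O(K\log^2n))$ such sequences of decisions.

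There are at most $d$ lines, and at most $2k$ segments on each. Together with Step 3, this gives at most $\exp(n^{\gamma+4\delta})$ patterns on $Z$. ∎

### A.6 Proof of Theorem 2

A free set of $J$ states yields at least $2^J$ maps. So Propositions 3 and 4 prove (a), and Proposition 3 gives the lower bound in (b).

For the upper bound in (b), apply (4) with $s=0$. Beyond a fixed stage, $0<y(t+1)-y(t)<1$. The integers $\lceil y(t)\rceil$, which determine the map, then have increments in $\{0,1\}$. Hence $B_n(s,L)\le n+O(1)$. ∎
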